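\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}

\title{A Common Completeness Proof for\\ Two Logics of Marketing in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Tao axiomatized influence in finite threshold networks under promotional and under preventive marketing. They proved completeness by building and analysing two different canonical networks. This paper obtains both theorems from one construction. Their promotional network also handles the preventive case, once a sign is reversed and the agents that respond to marketing are shared in a nested pattern. In both cases a formal derivation is read off from the order in which agents adopt the product. As in the original theorems, a countermodel may contain auxiliary agents. Two for each atomic subformula are enough.
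\end{abstract}

\section{Introduction}

\subsection{Social Networks}

This paper gives a short proof of the two completeness theorems of Naumov and Tao~\cite{nt16} on marketing in social networks. The setting is the threshold model, which goes back to Granovetter~\cite{g78} and Schelling~\cite{s78}. An agent $a$ who uses a product exerts pressure $w(a,b)\ge 0$ on an agent $b$, and $b$ becomes a user when the total pressure reaches a threshold $\theta(b)$. Naumov and Tao add a campaign that spends $s(b)\ge 0$ on each agent $b$, whose response is measured by a real coefficient $\lambda(b)$. If $A$ is the current set of users, then $b$ adopts the product when
\begin{equation}\label{adoption}
\lambda(b)\cdot s(b)+\sum_{a\in A}w(a,b)\ge\theta(b).
\end{equation}

\subsection{Influence Relation}

A set $A$ influences a set $B$ if the diffusion started by $A$ eventually reaches all of $B$. Azimipour and Naumov~\cite{an16} axiomatized this relation for fixed $w$ and no marketing, using Armstrong's axioms of functional dependence~\cite{a74} and one further principle.

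With a budget $p$ there are two readings of the formula $A\rhd_p B$. Under the {\em promotional} reading, $A$ influences $B$ for some campaign of cost at most $p$. Under the {\em preventive} reading, it does so for every such campaign. The main results of~\cite{nt16}, Theorems~2 and~4 there, say that each reading is completely described by a variant of Armstrong's axioms. The variants differ in how budgets combine. From $A\rhd_p B$ and $B\rhd_q C$, the promotional system derives $A\rhd_{p+q}C$ and the preventive system derives $A\rhd_{\min(p,q)}C$.

\subsection{Canonical Networks}

The only proofs of these theorems known to us are those of~\cite{nt16}, whose arXiv version we refer to throughout. The promotional proof turns each assumption $A_i\rhd_{p_i}B_i$ into two auxiliary agents, one of which acts as a switch that costs $p_i$ to turn on. It then accounts for the budget round by round. The preventive proof starts afresh. It defines a syntactic closure operator for each budget, adds two agents for every closed set at every budget in the formula, separates the budgets by a small $\varepsilon$, and confines the diffusion by a simultaneous induction.

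There is a real obstacle to reusing the first network. If each assumption has a private switch that costs money to turn {\em off}, then the costs of disabling several assumptions add up, while the preventive axioms involve no addition. Our observation is that the obstacle disappears if the assumptions are sorted by budget and {\em each switch also controls all earlier assumptions}. A single payment of $p$ then disables exactly the assumptions whose budgets are less than $p$. The second construction, with its closures, its $\varepsilon$, and its induction, is no longer needed. The round-by-round accounting can be dropped too: it suffices to list the assumptions in the order in which the diffusion uses them. As a by-product, the number of auxiliary agents in the preventive countermodel becomes linear in the length of the formula. In~\cite{nt16} it can be exponential.

Several ingredients come from earlier work. The promotional instance of our network is exactly that of~\cite{nt16}. Applying dependencies one after another is the classical way to compute an attribute closure~\cite{bb79}, and Naumov and Tao use a sequence of distinct weighted dependencies in their hypergraph semantics of budget-constrained dependence~\cite[Lemmas~5 and~6]{nt15}. The principle that a conclusion of weight $p$ needs only premises of weight at least $p$ is familiar from possibilistic logic~\cite{ldp91}; see~\cite{lp16} for possibilistic functional dependencies. The switches resemble Benferhat and Prade's encoding of weights by extra propositional symbols~\cite{bp05}. What we add is the nested wiring, which enforces that principle under an additive budget, and the resulting common proof. No result of these papers is assumed below.

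The plan is as follows. Section~\ref{networks section} recalls the model. Section~\ref{canonical section} gives the common construction and its two properties. Sections~\ref{promotional section} and~\ref{preventive section} deduce the two completeness theorems; they also include soundness, by condensed versions of the original arguments. Section~\ref{conclusion section} compares the sizes of the countermodels.

\section{Social Networks}\label{networks section}

The definitions in this section, like the syntax, semantics, and axioms given later, are those of~\cite{nt16}.

\begin{definition}\label{network}
A social network $(\mathcal{A},w,\lambda,\theta)$ consists of a finite set $\mathcal{A}$ of agents, an influence function $w:\mathcal{A}\times\mathcal{A}\to[0,\infty)$, a propensity function $\lambda:\mathcal{A}\to\mathbb{R}$, and a threshold function $\theta:\mathcal{A}\to\mathbb{R}$. A spending function is a map $s:\mathcal{A}\to[0,\infty)$. Its cost is $\|s\|=\sum_{a\in\mathcal{A}}s(a)$.
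\end{definition}

\begin{definition}\label{diffusion}
Given $A\subseteq\mathcal{A}$ and a spending function $s$, put $A^0_s=A$,
$$
A^{n+1}_s=A^n_s\cup\Big\{b\in\mathcal{A}\;\Big|\;\lambda(b)\cdot s(b)+\sum_{a\in A^n_s}w(a,b)\ge\theta(b)\Big\},
$$
and $A^*_s=\bigcup_{n\ge 0}A^n_s$.
\end{definition}

An agent {\em adopts at step} $n$ if $n$ is the least number for which the agent belongs to $A^n_s$. The next lemma and its corollary are needed only for soundness.

\begin{lemma}\label{comparison}
If $B\subseteq A^*_{s'}$ and $\lambda(b)\cdot s(b)\le\lambda(b)\cdot s'(b)$ for every agent $b$, then $B^*_s\subseteq A^*_{s'}$.
\end{lemma}
\begin{proof}
Since $\mathcal{A}$ is finite, $A^*_{s'}=A^k_{s'}=A^{k+1}_{s'}$ for some $k$. We have $B^0_s\subseteq A^k_{s'}$. If $B^n_s\subseteq A^k_{s'}$, then $B^{n+1}_s\subseteq A^{k+1}_{s'}=A^k_{s'}$ by Definition~\ref{diffusion}, the assumed inequality, and $w\ge 0$. The claim follows by induction.
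\end{proof}

\begin{corollary}\label{armstrong}
For every spending function $s$ and all $A,B,C\subseteq\mathcal{A}$,
\begin{enumerate}
\item if $B\subseteq A$, then $B\subseteq A^*_s$,
\item if $B\subseteq A^*_s$, then $B\cup C\subseteq(A\cup C)^*_s$,
\item if $B\subseteq A^*_s$ and $C\subseteq B^*_s$, then $C\subseteq A^*_s$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 holds because $A^0_s=A$. Lemma~\ref{comparison} with $s'=s$ gives item 3. It also gives $A^*_s\subseteq(A\cup C)^*_s$, and hence item 2.
\end{proof}

\section{Canonical Network}\label{canonical section}

Fix a finite set $\mathcal{A}_0$ and a finite set $X=\{A_i\rhd_{p_i}B_i\}_{1\le i\le m}$ of expressions, which we call {\em rules}. Here $A_i,B_i\subseteq\mathcal{A}_0$, and the rules are numbered so that
$$
0\le p_1\le p_2\le\dots\le p_m.
$$
For each rule $i$ take two new agents: a {\em switch} $\alpha_i$ and an agent $\beta_i$ that carries out the rule. The construction has two parameters. One is a sign $\sigma\in\{1,-1\}$. The other assigns to each rule $i$ the set $G_i\subseteq\{\alpha_1,\dots,\alpha_m\}$ of switches that control it. We will use
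\begin{align}
\sigma&=1, & G_i&=\{\alpha_i\} && \mbox{for promotional marketing,}\label{plus}\\
\sigma&=-1, & G_i&=\{\alpha_i,\alpha_{i+1},\dots,\alpha_m\} && \mbox{for preventive marketing.}\label{minus}
\end{align}

\begin{definition}\label{canonical}
The network $N_X$ has agents $\mathcal{A}_0\cup\{\alpha_i,\beta_i\mid 1\le i\le m\}$. Its functions are given by the table below, and all influence values not listed are $0$.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\mbox{agent }b & \{a\mid w(a,b)=1\} & \lambda(b) & \theta(b)\\ \hline
\alpha_i & \varnothing & \sigma & \sigma p_i\\
\beta_i & A_i\cup G_i & 0 & |A_i\cup G_i|\\
b\in\mathcal{A}_0 & \{\beta_i\mid b\in B_i\} & 0 & 1
\end{array}
$$
\end{definition}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node (a) at (0,1.5) {$a$};
\node (s1) at (0,0.5) {$\alpha_1$};
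\node (s2) at (0,-0.5) {$\alpha_2$};
\node (b) at (0,-1.5) {$b$};
\node (r1) at (2.6,1) {$\beta_1$};
\node (r2) at (2.6,-1) {$\beta_2$};
\node (c) at (5,0) {$c$};
\draw[->] (a) -- (r1);
\draw[->] (s1) -- (r1);
\draw[->] (s2) -- (r2);
\draw[->] (b) -- (r2);
\draw[->] (r1) -- (c);
\draw[->] (r2) -- (c);
\draw[->,dashed] (s2) -- (r1);
\end{tikzpicture}
\caption{Network $N_X$ for the rules $a\rhd_1 c$ and $b\rhd_2 c$. Arrows have influence value $1$. The dashed arrow is present only in the preventive case.}\label{figure}
\end{center}
\end{figure}

Figure~\ref{figure} shows an example. For the three rows of the table, the adoption condition in Definition~\ref{diffusion} reads as follows:
\begin{enumerate}
\item[(a)] for $\alpha_i$, that $\sigma s(\alpha_i)\ge\sigma p_i$;
\item[(b)] for $\beta_i$, that all agents in $A_i\cup G_i$ have already adopted;
\item[(c)] for $b\in\mathcal{A}_0$, that some $\beta_i$ with $b\in B_i$ has already adopted.
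\end{enumerate}

\begin{definition}\label{enabled}
A spending function $s$ enables rule $i$ if $\sigma s(\alpha_j)\ge\sigma p_j$ for every $\alpha_j\in G_i$.
\end{definition}

The next two lemmas hold for any choice of the parameters. They contain all that the completeness proofs need to know about diffusion.

\begin{lemma}\label{fire}
If $s$ enables rule $i$, then $B_i\subseteq(A_i)^*_s$.
\end{lemma}
\begin{proof}
Start the diffusion from $A_i$. By (a), (b), and (c) in turn, all of $G_i$ adopt by step 1, agent $\beta_i$ by step 2, and all of $B_i$ by step 3.
\end{proof}

\begin{lemma}\label{chain}
Let $A,B\subseteq\mathcal{A}_0$ and $B\subseteq A^*_s$. Then there are distinct rules $i_1,\dots,i_k$ enabled by $s$, where $k\ge 0$, such that the sets $C_t=A\cup B_{i_1}\cup\dots\cup B_{i_t}$ satisfy $B\subseteq C_k$ and $A_{i_t}\subseteq C_{t-1}$ for $1\le t\le k$.
\end{lemma}
\begin{proof}
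List the $\beta$-agents in $A^*_s$ in order of adoption as $\beta_{i_1},\dots,\beta_{i_k}$, breaking ties arbitrarily. The initial set $A$ contains no $\alpha$- or $\beta$-agent. So, by (b), all agents in $A_{i_t}\cup G_{i_t}$ adopt strictly before $\beta_{i_t}$. By (a), rule $i_t$ is therefore enabled. By (c), each agent in $A_{i_t}\setminus A$ lies in some $B_j$ such that $\beta_j$ adopts earlier still, and thus precedes $\beta_{i_t}$ in the list. Hence $A_{i_t}\subseteq C_{t-1}$. Again by (c), each agent in $B\setminus A$ lies in some $B_j$ with $\beta_j$ in the list. Hence $B\subseteq C_k$.
\end{proof}

\section{Logic of Promotional Marketing}\label{promotional section}

\subsection{Syntax and Semantics}

\begin{definition}
For a finite set $\mathcal{A}$, the language $\Phi(\mathcal{A})$ is generated by the connectives $\neg$ and $\to$ from the atomic formulas $A\rhd_p B$, where $A,B\subseteq\mathcal{A}$ and $p\ge 0$ is real.
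\end{definition}

Inside formulas, a comma stands for union and braces are dropped. Note that $\Phi(\mathcal{A}_0)\subseteq\Phi(\mathcal{A})$ whenever $\mathcal{A}_0\subseteq\mathcal{A}$.

\begin{definition}\label{promotional sat}
Let $N$ be a social network with agents $\mathcal{A}$. An atomic formula $A\rhd_p B$ of $\Phi(\mathcal{A})$ holds in $N$, written $N\vDash A\rhd_p B$, if some spending function $s$ with $\|s\|\le p$ satisfies $B\subseteq A^*_s$. The connectives are interpreted classically.
\end{definition}

\subsection{Axioms}

Over a given finite set of agents, the promotional system consists of all propositional tautologies, the Modus Ponens rule, and three axioms:
\begin{enumerate}
\item Reflexivity: $A\rhd_p B$ for $B\subseteq A$,
\item Augmentation: $A\rhd_p B\to A,C\rhd_p B,C$,
\item Transitivity: $A\rhd_p B\to(B\rhd_q C\to A\rhd_{p+q}C)$.
\end{enumerate}
In this section $X\vdash\phi$ denotes derivability in this system from assumptions $X$. An empty $X$ is omitted.

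\subsection{Example}

Assume $a\rhd_1 b$ and $a,b\rhd_2 c$. Augmentation gives $a\rhd_1 a,b$ and $a,b\rhd_2 a,b,c$. Reflexivity gives $a,b,c\rhd_0 c$. Transitivity joins these three formulas into $a\rhd_3 c$. The derivations produced by Lemma~\ref{promotional converse} will all have this shape.

\subsection{Soundness}

\begin{theorem}\label{promotional soundness}
If $\phi\in\Phi(\mathcal{A})$ and $\vdash\phi$, then $\phi$ holds in every social network with agents $\mathcal{A}$.
\end{theorem}
\begin{proof}
Tautologies hold and Modus Ponens preserves truth. Reflexivity follows from item 1 of Corollary~\ref{armstrong} with zero spending, and Augmentation from item 2.

For Transitivity, let $B\subseteq A^*_{s_1}$ and $C\subseteq B^*_{s_2}$, where $\|s_1\|\le p$ and $\|s_2\|\le q$. For each agent $b$, choose $s(b)\in\{s_1(b),s_2(b)\}$ so as to maximize $\lambda(b)\cdot s(b)$. Then $\|s\|\le p+q$. Lemma~\ref{comparison} gives first $B\subseteq A^*_{s_1}\subseteq A^*_s$ and then $C\subseteq B^*_{s_2}\subseteq A^*_s$.
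\end{proof}

\subsection{Completeness}

Let $X$ be a finite set of atomic formulas of $\Phi(\mathcal{A}_0)$, and build $N_X$ with parameters~(\ref{plus}). Thus $s$ enables rule $i$ exactly when $s(\alpha_i)\ge p_i$. Derivations are in the language $\Phi(\mathcal{A}_0)$.

\begin{lemma}\label{promotional direct}
Every formula of $X$ holds in $N_X$.
\end{lemma}
\begin{proof}
Spending $p_i$ on $\alpha_i$ and nothing elsewhere enables rule $i$. Apply Lemma~\ref{fire}.
\end{proof}

\begin{lemma}\label{promotional converse}
For $A,B\subseteq\mathcal{A}_0$ and $p\ge 0$, if $N_X\vDash A\rhd_p B$, then $X\vdash A\rhd_p B$.
\end{lemma}
\begin{proof}
Choose $s$ with $\|s\|\le p$ and $B\subseteq A^*_s$, and apply Lemma~\ref{chain}. Since $A_{i_t}\subseteq C_{t-1}$, Augmentation of rule $i_t$ by the set $C_{t-1}$ gives
$$
X\vdash C_{t-1}\rhd_{p_{i_t}}C_t\qquad(1\le t\le k).
$$
The rules are enabled and distinct, so
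$$
q:=\sum_{t=1}^k p_{i_t}\le\sum_{t=1}^k s(\alpha_{i_t})\le\|s\|\le p.
$$
By Reflexivity, $\vdash C_k\rhd_{p-q}B$. As $C_0=A$, applying Transitivity $k$ times yields $X\vdash A\rhd_p B$.
\end{proof}

The remaining step is purely propositional.

\begin{theorem}\label{promotional completeness}
Let $\mathcal{A}_0$ be finite and let $\phi\in\Phi(\mathcal{A}_0)$ have $n$ atomic subformulas. If $\nvdash\phi$, then $\phi$ fails in a social network consisting of $\mathcal{A}_0$ and at most $2n$ further agents.
\end{theorem}
\begin{proof}
Extend $\{\neg\phi\}$ to a maximal consistent set $M\subseteq\Phi(\mathcal{A}_0)$, and let $X$ consist of the atomic subformulas of $\phi$ that lie in $M$. Consider any atomic subformula $\psi$ of $\phi$. If $\psi\in M$, then $N_X\vDash\psi$ by Lemma~\ref{promotional direct}. If $N_X\vDash\psi$, then $X\vdash\psi$ by Lemma~\ref{promotional converse}, and so $\psi\in M$. Membership in $M$ and truth in $N_X$ both obey the truth tables of $\neg$ and $\to$, so they also agree on $\phi$. Therefore $N_X\nvDash\phi$. The network has $2|X|\le 2n$ agents outside $\mathcal{A}_0$.
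\end{proof}

\section{Logic of Preventive Marketing}\label{preventive section}

The language is unchanged. From now on, $\vDash$ and $\vdash$ refer to the preventive semantics and the preventive system.

\begin{definition}\label{preventive sat}
Let $N$ be a social network with agents $\mathcal{A}$. An atomic formula $A\rhd_p B$ of $\Phi(\mathcal{A})$ holds in $N$ if every spending function $s$ with $\|s\|\le p$ satisfies $B\subseteq A^*_s$. The connectives are interpreted classically.
\end{definition}

\subsection{Axioms}

The preventive system consists of all propositional tautologies, the Modus Ponens rule, and four axioms:
\begin{enumerate}
\item Reflexivity: $A\rhd_p B$ for $B\subseteq A$,
\item Augmentation: $A\rhd_p B\to A,C\rhd_p B,C$,
\item Transitivity: $A\rhd_p B\to(B\rhd_p C\to A\rhd_p C)$,
\item Monotonicity: $A\rhd_p B\to A\rhd_q B$ for $q\le p$.
\end{enumerate}

\subsection{Example}

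The rules $a\rhd_1 c$ and $b\rhd_2 c$ of Figure~\ref{figure} show why the switches are shared. Take $\sigma=-1$. Without the dashed arrow, that is, with $G_i=\{\alpha_i\}$, keeping the product from $c$ when $a$ and $b$ use it would cost more than $1+2$. The network would then satisfy $a,b\rhd_3 c$. With the dashed arrow, both rules still hold, but spending $3$ on $\alpha_2$ disables them together and refutes this unwanted formula.

\subsection{Soundness}

\begin{theorem}\label{preventive soundness}
If $\phi\in\Phi(\mathcal{A})$ and $\vdash\phi$, then $\phi$ holds in every social network with agents $\mathcal{A}$.
\end{theorem}
\begin{proof}
For the first three axioms, apply Corollary~\ref{armstrong} to each $s$ with $\|s\|\le p$. Monotonicity holds because $\|s\|\le q$ implies $\|s\|\le p$. Tautologies and Modus Ponens are sound as before.
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{preventive completeness}
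Let $\mathcal{A}_0$ be finite and let $\phi\in\Phi(\mathcal{A}_0)$ have $n$ atomic subformulas. If $\nvdash\phi$, then $\phi$ fails in a social network consisting of $\mathcal{A}_0$ and at most $2n$ further agents.
\end{theorem}

For a finite set $X$ of atomic formulas of $\Phi(\mathcal{A}_0)$, build $N_X$ with parameters~(\ref{minus}). Now $s$ enables rule $i$ exactly when $s(\alpha_j)\le p_j$ for all $j\ge i$.

\begin{lemma}\label{preventive direct}
Every formula of $X$ holds in $N_X$.
\end{lemma}
\begin{proof}
If $\|s\|\le p_i$, then $s(\alpha_j)\le p_i\le p_j$ for all $j\ge i$. So $s$ enables rule $i$, and Lemma~\ref{fire} applies.
\end{proof}

\begin{lemma}\label{preventive converse}
For $A,B\subseteq\mathcal{A}_0$ and $p\ge 0$, if $N_X\vDash A\rhd_p B$, then $X\vdash A\rhd_p B$.
\end{lemma}
\begin{proof}
Let $j$ be the largest index with $p_j<p$, and let $s$ spend $p$ on $\alpha_j$ and nothing elsewhere. Then $s$ enables no rule $i\le j$. If there is no such index, let $s$ be zero. In either case $\|s\|\le p$, and every enabled rule $i$ has $p_i\ge p$.

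By assumption, $B\subseteq A^*_s$, so Lemma~\ref{chain} applies. Augmentation of rule $i_t$ by the set $C_{t-1}$, followed by Monotonicity, gives
$$
X\vdash C_{t-1}\rhd_p C_t\qquad(1\le t\le k).
$$
By Reflexivity, $\vdash C_k\rhd_p B$. As $C_0=A$, applying Transitivity $k$ times yields $X\vdash A\rhd_p B$.
\end{proof}

The proof of Theorem~\ref{promotional completeness} used only propositional logic and Lemmas~\ref{promotional direct} and~\ref{promotional converse}. With Lemmas~\ref{preventive direct} and~\ref{preventive converse} in their place, it proves Theorem~\ref{preventive completeness} word for word.\hfill$\boxtimes$

\section{Conclusion}\label{conclusion section}

Both completeness theorems of~\cite{nt16} follow from one construction and one description of its diffusion, Lemma~\ref{chain}. The difference between the two logics lies in the switches. Private switches that must be turned on make budgets add along a chain of rules. Nested switches that can be turned off make the smallest budget in the chain decisive.

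The common construction can also save exponentially many agents. Let $|\mathcal{A}_0|=n\ge 1$, and let $\phi$ be the disjunction of the formulas $(\mathcal{A}_0\setminus\{a\})\rhd_1 a$ over all $a\in\mathcal{A}_0$. By Reflexivity and Transitivity, no consistent set containing $\neg\phi$ derives $A\rhd_1 a$ with $a\notin A$. Every subset of $\mathcal{A}_0$ is thus syntactically closed, and the preventive construction of~\cite{nt16} adds $2^{n+1}$ agents. The bound in Theorem~\ref{preventive completeness} is $2n$.

\begin{thebibliography}{10}

\bibitem{a74}
W.~W. Armstrong.
Dependency structures of data base relationships.
In {\em Information Processing 74}, pages 580--583. North-Holland, 1974.

\bibitem{an16}
S.~Azimipour and P.~Naumov.
Lighthouse principle for diffusion in social networks.
arXiv:1601.04098, 2016.

\bibitem{bb79}
C.~Beeri and P.~A. Bernstein.
Computational problems related to the design of normal form relational schemas.
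{\em ACM Transactions on Database Systems}, 4(1):30--59, 1979.

\bibitem{bp05}
S.~Benferhat and H.~Prade.
Encoding formulas with partially constrained weights in a possibilistic-like many-sorted propositional logic.
In {\em Proceedings of IJCAI}, 2005.

\bibitem{g78}
M.~Granovetter.
Threshold models of collective behavior.
{\em American Journal of Sociology}, 83(6):1420--1443, 1978.

\bibitem{ldp91}
J.~Lang, D.~Dubois, and H.~Prade.
A logic of graded possibility and certainty coping with partial inconsistency.
In {\em Proceedings of UAI}, 1991. arXiv:1303.5727.

\bibitem{lp16}
S.~Link and H.~Prade.
Possibilistic functional dependencies and their relationship to possibility theory.
{\em IEEE Transactions on Fuzzy Systems}, 24(3):757--763, 2016.

\bibitem{nt15}
P.~Naumov and J.~Tao.
The budget-constrained functional dependency.
arXiv:1507.05964, 2015.

\bibitem{nt16}
P.~Naumov and J.~Tao.
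Marketing impact on diffusion in social networks.
arXiv:1601.05283, 2016.

\bibitem{s78}
T.~C. Schelling.
{\em Micromotives and Macrobehavior}.
Norton, 1978.

\end{thebibliography}

\end{document}
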